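# Faster Rates for Support Vector Machines with a Self-Scaling ℓ₁ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known oracle inequalities for $\ell_1$ penalized hinge loss over a well-conditioned dictionary have estimation error $(N/n)^{\kappa/(2\kappa-1)}$, up to logarithms, where $N$ is the sparsity and $\kappa$ the margin parameter. For base functions bounded in $L_q$, we obtain the exponent $\kappa/(2\kappa-2+2/q)$, adaptively, and prove that it is minimax. For bounded systems and $\kappa=1$, the estimation error vanishes up to nearly linear sparsity. Our estimator is not convex. We show that the usual estimator cannot match it with any tuning, and that no algorithm making polynomially many statistical queries can.

## 1 Introduction

Let $(X,Y)$ have law $P$ on $\mathcal X\times\{-1,+1\}$. Write $Q$ for the law of $X$ and $\eta(x)=P(Y=1\mid X=x)$. A function $f:\mathcal X\to\mathbf R$ predicts $+1$ where $f\ge0$ and $-1$ elsewhere. The best prediction is made by the Bayes rule $f^*$, which equals $+1$ on $\{\eta\ge1/2\}$ and $-1$ elsewhere.

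We observe $n\ge8$ independent copies of $(X,Y)$, with empirical measures $P_n$ and $Q_n$. The empirical hinge risk, the hinge risk and the excess risk are
$$R_n(f)=P_n(1-yf)_+,\qquad R(f)=P(1-yf)_+,\qquad \mathcal E(f)=R(f)-R(f^*).$$
The excess prediction error of $f$ is at most $\mathcal E(f)$ (Bartlett, Jordan and McAuliffe (2006)).

Given base functions $\psi_1,\dots,\psi_m$, put $f_\alpha=\sum_k\alpha_k\psi_k$ and $I(\alpha)=\sum_k|\alpha_k|$. We allow $m>n$. Let $\mathcal A\subset\mathbf R^m$ be compact, and assume that all members of $\mathcal F=\{f_\alpha:\alpha\in\mathcal A\}$ satisfy $\|f\|_\infty\le K$, where $1\le K\le n$.

Tarigan and van de Geer (2004) study the support vector machine (SVM)
$$\tilde f_\lambda\in\arg\min_{f_\alpha\in\mathcal F}\{R_n(f_\alpha)+\lambda I(\alpha)\}.\tag{1}$$
Their Theorem 2.1 bounds its excess risk by $1+4\delta$ times the best sum of an approximation error and an estimation error, plus a term of order $\log n/n$. For an orthonormal system and an approximation with $N$ terms, the estimation error is of order
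$$(N\log n/n)^{\kappa/(2\kappa-1)}.\tag{2}$$

The theory has since been extended to larger dictionaries, other losses and other penalties. See Tarigan and van de Geer (2006), van de Geer (2008), Alquier, Cottet and Lecué (2019), Dedieu (2019), and Chinot, Lecué and Lerasle (2020). To our knowledge, the exponent in (2) has remained the best available under an $L_2$ eigenvalue or compatibility condition. It is also the optimal exponent for aggregating finitely many classifiers (Lecué (2007)).

We show that this exponent can be improved whenever the base functions are bounded in $L_q(Q)$ for some $q>2$. The reason is that $f^*$ takes only the values $\pm1$. Two good classifiers therefore differ substantially only on a set of small measure $p$, and on such a set every base function has $L_2$ norm at most $p^{1/2-1/q}$. To benefit from this, we make the loss insensitive to small fluctuations around $\pm1$, and we reduce the penalty when comparing classifiers that nearly agree.

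Fix $0<\delta\le1/4$ and $2\le q\le\infty$. Put
$$\theta=\frac12-\frac1q,\qquad r_n=\frac{\log(m\vee n)}n,\qquad \lambda_n=\frac c\delta L_n\sqrt{r_n}.$$
Here $c$ is a large universal constant, $L_n=1$ if $q=2$, and $L_n=\sqrt{q\wedge\log n}\,\log n$ if $q>2$. Let
$$T(z)=\frac1{1-\delta/2}\int_0^z\min\Big\{1,\frac{\big||u|-1\big|}{\delta}\Big\}\,du .$$
This function is odd and increasing, with $T(\pm1)=\pm1$ and $T'(\pm1)=0$. It tends to the identity as $\delta\downarrow0$. We write $Tf$ for $T\circ f$.

To measure disagreement, set
$$w(u,v)=1\wedge\min_{s=\pm1}\max\{|u-s|,|v-s|\},$$
$$\hat D(\alpha,\alpha')=Q_nw^2(f_\alpha,f_{\alpha'})+\big(\lambda_nI(\alpha-\alpha')\big)^{1/(1-\theta)}+r_n .$$
Two candidates are compared by
$$\Delta_n(\alpha,\alpha')=R_n(Tf_\alpha)-R_n(Tf_{\alpha'})+\lambda_n\hat D(\alpha,\alpha')^\theta\,\big(I(\alpha)-I(\alpha')\big).$$
The function $\Delta_n$ is continuous and antisymmetric on the compact set $\mathcal A^2$. The corresponding zero-sum game has a mixed equilibrium (Glicksberg (1952)), and its value is zero by antisymmetry. So there is a probability measure $\hat\mu_n$ on $\mathcal A$ with
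$$\int\Delta_n(\alpha,\alpha')\,d\hat\mu_n(\alpha)\le0\quad\text{for all }\alpha'\in\mathcal A.\tag{3}$$
For any measurable choice of $\hat\mu_n$, our estimator is
$$\hat f_n=\int Tf_\alpha\,d\hat\mu_n(\alpha).\tag{4}$$
When $q=2$, a point mass at a minimizer of $R_n(Tf_\alpha)+\lambda_nI(\alpha)$ satisfies (3), and we are essentially back at (1).

Several ingredients come from earlier work. Estimation by pairwise comparisons is developed in Birgé (2006) and Lecué and Lerasle (2020), and (3) is a maximal lottery in the sense of Fishburn (1984). Our chaining argument adapts Rudelson and Vershynin (2008) and the lemma on smooth losses of Srebro, Sridharan and Tewari (2010). The latter localizes by the size of the loss. With noisy labels the loss is not small, so we localize by disagreement. The treatment of the $\ell_1$ norm follows Tarigan and van de Geer (2004).

The closest precedent for the phenomenon is Haviv and Regev (2016). They count the Boolean functions with sparse Walsh expansion near a given function, and deduce exact learning from noiseless data. Very fast rates under smoothness or separation assumptions appear in Audibert and Tsybakov (2007) and Cabannes and Vigogna (2023). We make no assumptions of that kind.

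Section 2 states the oracle inequality and the lower bounds. Section 3 examines the conditions, and Section 4 treats boundary fragments. Sections 5 and 6 contain the proofs.

## 2 Conditions and main theorem

We write $\|\cdot\|_p$ for the $L_p(Q)$ norm when $p<\infty$, and $\|\cdot\|_\infty$ for the supremum norm. We use the convention $0^0=1$. The first condition is the margin condition, imposed on the functions $Tf$.

**Condition A.** *For some $\sigma\ge1$ and $\kappa\ge1$, every $f\in\mathcal F$ satisfies*
$$\mathcal E(Tf)\ge\|Tf-f^*\|_1^\kappa/\sigma^\kappa .$$

Let $\mathcal A^*\subset\mathcal A$ and $N:\mathcal A^*\to(0,\infty)$. Define
$$J(\alpha,\alpha^*)=\sum_k\min\{|\alpha_k-\alpha_k^*|,|\alpha^*_k|\}\ \le\sum_{\alpha_k^*\ne0}|\alpha_k-\alpha_k^*| .$$

**Condition B.** *For some $0\le\beta\le1/2$, all $\alpha^*\in\mathcal A^*$ and $\alpha\in\mathcal A$ with $I(\alpha-\alpha^*)\le4J(\alpha,\alpha^*)$ satisfy*
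$$J(\alpha,\alpha^*)\le\sqrt{N(\alpha^*)}\,\|f_\alpha-f_{\alpha^*}\|_2^{2\beta}.$$

**Condition C.** *For all $k$, $\|\psi_k\|_q\le1$ and $\|\psi_k\|_\infty\le r_n^{-1/q}$.*

Put $b=\beta+\theta$, so that $b\le1\le\kappa$. The estimation error is
$$V_n(N)=\begin{cases}\delta\,\zeta_n(N)^{\kappa/(\kappa-b)},&\kappa>b,\\ 0,&\kappa=b=1,\end{cases}\qquad\text{where}\quad\zeta_n(N)=\frac{160K\sigma\lambda_n\sqrt N}{\delta}.$$

**Theorem 2.1** *Assume Conditions A, B and C, and $\lambda_n\le1$. Let $\alpha^*\in\mathcal A^*$ satisfy $\zeta_n(N(\alpha^*))\le1$, and put*
$$\epsilon_n(\alpha^*)=(1+4\delta)\big\{\mathcal E(f_{\alpha^*})+V_n(N(\alpha^*))+2r_n\big\}.$$
*Then, for a universal constant $c_0$, with probability at least $1-c_0/(m\vee n)$,*
$$\mathcal E(\hat f_n)+\frac14\int\big(\lambda_nI(\alpha-\alpha^*)\big)^{1/(1-\theta)}d\hat\mu_n(\alpha)\le\epsilon_n(\alpha^*).\tag{5}$$
*In particular, with the infimum taken over all such $\alpha^*$,*
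$$\mathbb P\Big(\mathcal E(\hat f_n)>\inf\epsilon_n(\alpha^*)\Big)\le \frac{c_0}{m\vee n}.$$

**Remark 2.1** The estimator does not use $\kappa$, $\sigma$, $\beta$ or $N$. For $\kappa>b$, its estimation error is of order
$$(N\lambda_n^2)^{\kappa/(2(\kappa-\beta-\theta))}.$$
The exponent of Tarigan and van de Geer (2004) has the same form with $\theta=0$. For $q>2$ we thus gain a power of $n$, at the cost of a factor of at most $\log^3n$ in $\lambda_n^2$.

For $q=\infty$ and $\beta=1/2$, the exponent is $\kappa/(2\kappa-2)$. If moreover $\kappa=1$, the term $N\log n/n$ in (2) disappears as long as $N\lambda_n^2$ is below a constant.

**Corollary 2.1** *In Theorem 2.1, let $q=\infty$ and $f^*=f_{\alpha^*}$. Suppose $V_n(N(\alpha^*))+2r_n\le\lambda_n^2/12$, which is automatic if $\kappa=1$ and $\beta=1/2$. Then, with probability at least $1-c_0/(m\vee n)$, $\hat f_n$ makes the same prediction as $f^*$ at every point.*

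**Proof.** We have $\epsilon_n(\alpha^*)\le\lambda_n^2/6$, so (5) gives $\int I(\alpha-\alpha^*)^2d\hat\mu_n\le2/3$. Since $Tf^*=f^*$, $T'\le8/7$ and $\|\psi_k\|_\infty\le1$, it follows that $\|\hat f_n-f^*\|_\infty\le\frac87\sqrt{2/3}<1$. □

The new exponent is optimal for all values of the parameters.

**Theorem 2.2** *Let $\kappa\ge1$, $0\le\beta\le1/2$ and $2\le q\le\infty$, with $b<\kappa$. Let $N$ be such that $p=(N/(4n))^{1/(2(\kappa-b))}$ satisfies*
$$(\log n/n)^{1/(2\kappa-1)}\le p\le1/2 .$$
*There are a system with $m\le n$, a convex class $\mathcal F$ with $K=1$, and a finite family of laws $P$ with the following properties. Each $P$ satisfies Conditions A, B and C, with $\sigma=2$, $f^*=f_{\alpha^*}$ and $N(\alpha^*)=N$. Every estimator has, under some $P$ in the family, expected excess prediction error at least*
$$\frac1{32}\Big(\frac N{4n}\Big)^{\kappa/(2(\kappa-b))}.$$

A better analysis of (1) could not give Theorem 2.1, even with $\lambda$ chosen in hindsight.

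**Theorem 2.3** *For large $n$ of the form $4^j$, there are an orthogonal system with $m\le n$, a convex class $\mathcal F$ and a law $P$ that satisfy the conditions with $\kappa=1$, $\beta=1/2$, $q=\infty$, $f^*=f_{\alpha^*}$ and $N(\alpha^*)\asymp\sqrt n$, and for which the following holds with probability tending to one. The excess prediction error of $\hat f_n$ is zero, while that of every solution of (1), for every $\lambda\ge0$, is at least $1/(512\sqrt n)$.*

**Remark 2.2** We have no efficient algorithm for (3), and the next result explains the obstacle. A *statistical query at sample size $n$* is a function $\varphi(x,y)\in[0,1]$. It may be answered by any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi=P\varphi$ (Feldman et al. (2017)).

**Proposition 2.1** *Let $j\ge2$, $n=2^{3j-1}$ and $N=2^{2j}$. Let $Q$ be uniform on $\{0,1\}^{6j}$, and consider the laws with $\mathbb E(Y\mid X)=f^*(X)/2$, where $f^*$ has at most $N$ non-zero Walsh coefficients. For any algorithm making at most $N^{j-1}/8$ statistical queries, there are such a law and admissible answers for which the excess prediction error is at least $1/(4N)$ with probability at least $1/2$.*

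Here the number of queries is superpolynomial in $n$ and in $m=2^{6j}$. On the same problems, for large $j$, Corollary 2.1 gives exact recovery.

## 3 A discussion of the conditions

### 3.1 On Condition A

Conditioning on $X$ gives
$$\mathcal E(f)=\int\Big\{|2\eta-1|\,(1-f^*f)_++\min(\eta,1-\eta)\,(|f|-1)_+\Big\}dQ.\tag{6}$$
Let $\tau=|2\eta-1|$ if $K=1$, and $\tau=\min\{\eta,1-\eta,|2\eta-1|\}$ otherwise. By (6), $\mathcal E(Tf)\ge\int\tau|Tf-f^*|\,dQ$ for $f\in\mathcal F$. So Condition A holds with $\kappa=1$ if $\tau$ is bounded away from zero.

Suppose next that $Q(\tau\le z)\le Cz^a$ for all $z>0$, with $C\ge1$. We argue as in Lemma 3.1 of Tarigan and van de Geer (2004). Put $u=\|Tf-f^*\|_1$. Since $\|Tf-f^*\|_\infty\le2K$,
$$\mathcal E(Tf)\ge z(u-2KCz^a).$$
The choice $z=(u/(4KC))^{1/a}$ gives Condition A with $\kappa=1+1/a$ and $\sigma^\kappa=2(4KC)^{1/a}$. Thus the usual assumption on $\eta$ suffices, with constants independent of $\delta$.

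### 3.2 On Conditions B and C

For $q=2$ and $m\le n$, Condition C consists of the normalization and Condition D of Tarigan and van de Geer (2004). For $q=\infty$, it says only that $|\psi_k|\le1$. After rescaling, this covers trigonometric systems, Walsh functions, base classifiers and bounded covariates. No bound on the $\ell_1$ diameter of $\mathcal A$ is needed.

If the Gram matrix has smallest eigenvalue $\phi^2>0$, the Cauchy–Schwarz inequality gives Condition B with
$$\beta=1/2,\qquad N(\alpha^*)=\#\{k:\alpha^*_k\ne0\}/\phi^2 .$$
The same is true when $\phi$ is the compatibility constant (Bühlmann and van de Geer (2011)), because $I(\alpha-\alpha^*)\le4J(\alpha,\alpha^*)$ places $\alpha-\alpha^*$ in the usual cone with constant 3. For an arbitrary system, Condition B holds with $\beta=0$ and any $N(\alpha^*)\ge I(\alpha^*)^2$.

Tarigan and van de Geer (2004) state their Condition B with $\|f_\alpha-f_{\alpha^*}\|_1^{\beta_1}$, where $0\le\beta_1\le1$, and obtain the exponent $\kappa/(2(\kappa-\beta_1))$. Since $\|\cdot\|_1\le\|\cdot\|_2$, their condition implies ours with $\beta=\beta_1/2$. For bounded systems, Theorem 2.1 therefore replaces $\beta_1$ by $(1+\beta_1)/2$ under their own condition, which is a strict gain whenever $\beta_1<1$. For localized wavelets they already have $\beta_1=1$, and we do not improve on that case.

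## 4 An example: boundary fragments in the Walsh system

Let $Q$ be Lebesgue measure on $[0,1)^2$, and let $f^*(u,v)=+1$ exactly when $v\le g^*(u)$. Assume that $|g^*(u)-g^*(u')|\le|u-u'|^s$ for some $0<s\le1$, and that
$$C^{-1}|v-g^*(u)|^{\kappa-1}\le|2\eta(u,v)-1|\le C|v-g^*(u)|^{\kappa-1}.$$
Take the Walsh functions of the first $\lceil\log_2n\rceil$ binary digits of $u$ and $v$, and let $\mathcal F$ consist of their linear combinations bounded by 1. Then $m\le4n^2$, and the conditions hold with $q=\infty$ and $\beta=1/2$.

**Corollary 4.1** *For fixed $\delta$ and large $n$, with probability at least $1-c_0/n$,*
$$\mathcal E(\hat f_n)=O\big((\log^4n/n)^{\rho}\big),\qquad\rho=\frac{\kappa s}{2\kappa s+1-s}.$$

**Proof.** Define $\varepsilon$ by $\varepsilon^{2\kappa-1+1/s}=(320\sigma\lambda_n/\delta)^2$. For large $n$ we have $\varepsilon\le1$, $\varepsilon^{1/s}\ge1/n$ and $\varepsilon^\kappa\ge r_n$. Take the coarsest dyadic grid whose cells have width at most $\varepsilon^{1/s}$ and height at most $\varepsilon$. On each cell, let $f_{\alpha^*}$ equal the value of $f^*$ at the lower left corner.

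This function differs from $f^*$ only where $|v-g^*(u)|\le2\varepsilon$, so $\mathcal E(f_{\alpha^*})=O(\varepsilon^\kappa)$. It has $N\le4\varepsilon^{-1-1/s}$ non-zero Walsh coefficients. Hence $\zeta_n(N)\le\varepsilon^{\kappa-1}\le1$ and $V_n(N)\le\delta\varepsilon^\kappa$. Now apply Theorem 2.1. □

**Remark 4.1** This is the exponent of Mammen and Tsybakov (1999), which Tarigan and van de Geer (2004) reach using the localization of the Haar system. For the Walsh system, (2) with the same approximations gives only $\kappa s/(2\kappa s+1)$. Corollary 4.1 also remains true if the digits are scrambled by an unknown invertible linear map over $\mathbf F_2$, since such a map preserves $Q$ and permutes the Walsh functions.

## 5 Proof of Theorem 2.1

Fix $\alpha^*$ as in the theorem, and write $\lambda=\lambda_n$ and $\Lambda=L_n\sqrt{r_n}=\delta\lambda/c$. We take $c\ge1$, so that $\Lambda\le\lambda\le1$ and $1/n\le r_n\le1$. In this section $C$ denotes universal constants. Put
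$$M_\alpha=I(\alpha-\alpha^*),\quad w_\alpha=w(f_\alpha,f_{\alpha^*}),\quad D(\alpha)=Qw_\alpha^2,\quad D_n(\alpha)=Q_nw_\alpha^2,$$
$$\bar D(\alpha)=D(\alpha)+(\lambda M_\alpha)^{1/(1-\theta)}+r_n .$$
Note that $w_{\alpha^*}\le w_\alpha\le1$. We use two families of functions:
$$\varphi^{(1)}_\alpha=\tfrac\delta2\big[(1-yTf_\alpha)_+-(1-yTf_{\alpha^*})_+\big],\qquad\varphi^{(2)}_\alpha=w_\alpha^2-w_{\alpha^*}^2 .$$
Let $\Omega^*$ be the event on which
$$|(P_n-P)\varphi^{(l)}_\alpha|\le C_1\Lambda\big(M_\alpha\bar D(\alpha)^\theta+1/n\big)\quad\text{for all }\alpha\in\mathcal A,\ l=1,2,\tag{7}$$
and
$$|D_n(\alpha^*)-D(\alpha^*)|\le D(\alpha^*)/4+6r_n .\tag{8}$$
Lemma 5.1 derives (5) on $\Omega^*$, using the elementary Lemma 5.2. Lemmas 5.3 and 5.4 show that $\Omega^*$ has the required probability for a universal $C_1$ that does not depend on $c$.

**Lemma 5.1** *Assume Conditions A and B, and $c\ge32C_1$. Then (5) holds on $\Omega^*$.*

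**Proof.** Fix $\alpha\in\mathcal A$. Abbreviate $M=M_\alpha$, $J=J(\alpha,\alpha^*)$, $\bar D=\bar D(\alpha)$, $\hat D=\hat D(\alpha,\alpha^*)$ and $N=N(\alpha^*)$. Put $d=\mathcal E(Tf_\alpha)$ and $d^*=\mathcal E(Tf_{\alpha^*})$.

We first compare $\hat D$ with $\bar D$. Since $\lambda M\le\bar D^{1-\theta}$, $\lambda/n\le\bar D$ and $D(\alpha^*)\le\bar D$, inequality (7) with $l=2$ and (8) give
$$|\hat D-\bar D|=|D_n(\alpha)-D(\alpha)|\le(2C_1/c+1/4)\bar D+6r_n\le\bar D/2+6r_n .$$
Both $\hat D$ and $\bar D$ are at least $r_n$. Hence
$$\hat D\le8\bar D,\qquad\bar D\le14\hat D.\tag{9}$$

By (7) with $l=1$, and because $14^\theta\le4$,
$$R_n(Tf_\alpha)-R_n(Tf_{\alpha^*})\ge d-d^*-\tfrac14\lambda M\hat D^\theta-r_n .$$
For each $k$, the difference $|\alpha_k|-|\alpha_k^*|$ is at least $-|\alpha_k-\alpha_k^*|$ and at least $|\alpha_k-\alpha_k^*|-2|\alpha_k^*|$. Thus $I(\alpha)-I(\alpha^*)\ge M-2J$. Also $\lambda M\hat D^\theta\ge(\lambda M)^{1/(1-\theta)}$. It follows that
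$$\Delta_n(\alpha,\alpha^*)\ge d-d^*-r_n+\tfrac14(\lambda M)^{1/(1-\theta)}-H,\tag{10}$$
where $H=\lambda\hat D^\theta(2J-M/2)_+$. We claim that
$$H\le\delta(d+d^*)+V_n(N)+r_n .\tag{11}$$

If $M\ge4J$ then $H=0$, so assume $M<4J$. Write $\zeta=\zeta_n(N)\le1$. Let $x_0=\zeta^{1/(\kappa-b)}$ if $\kappa>b$, and $x_0=0$ otherwise. Put $x=\max\{(d+d^*)^{1/\kappa},x_0\}$. In both cases,
$$\zeta\le x^{\kappa-b},\qquad\zeta\le x^{1-b},\qquad\delta x^\kappa\le\delta(d+d^*)+V_n(N).\tag{12}$$
Let $S=\max\{16K\sigma x,r_n\}$. By Lemma 5.2(ii) and Condition A,
$$2\|f_\alpha-f^*\|_2^2+2\|f_{\alpha^*}-f^*\|_2^2\le8K\sigma\big(d^{1/\kappa}+(d^*)^{1/\kappa}\big)\le S .$$
The left side dominates $\|f_\alpha-f_{\alpha^*}\|_2^2$. It also dominates $D(\alpha)$, as one sees by taking $s=f^*$ in the definition of $w$. Condition B therefore gives $J\le\sqrt NS^\beta$. Using (12),
$$\lambda M\le4\lambda\sqrt NS^\beta\le\zeta S^\beta\le S^{1-b+\beta}=S^{1-\theta}.$$
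So $\bar D\le3S$, and $\hat D\le24S$ by (9). Consequently
$$H\le2\lambda J\hat D^\theta\le10\lambda\sqrt N\,S^b .$$
If $S=16K\sigma x$, the right side is at most $\delta\zeta x^b\le\delta x^\kappa$. If $S=r_n$, it is at most $\zeta S^b\le S=r_n$. With (12), this proves (11).

Insert (11) in (10), integrate with respect to $\hat\mu_n$, and use (3) with $\alpha'=\alpha^*$. This yields
$$(1-\delta)\int\mathcal E(Tf_\alpha)\,d\hat\mu_n+\frac14\int(\lambda M_\alpha)^{1/(1-\theta)}d\hat\mu_n\le(1+\delta)d^*+V_n(N)+2r_n .$$
By convexity of $R$, the first integral is at least $\mathcal E(\hat f_n)$. Inequality (5) now follows from Lemma 5.2(i) and
$$\frac{1+\delta}{(1-\delta)(1-\delta/2)}\le1+4\delta\qquad(0<\delta\le1/4).\qquad\square$$

**Lemma 5.2** *The function $T$ has the following properties.*

*(i) $\mathcal E(Tf)\le\mathcal E(f)/(1-\delta/2)$ for every $f$.*

*(ii) $(z-s)^2\le4K|T(z)-s|$ for $|z|\le K$ and $s=\pm1$.*

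*(iii) $|T(u)-T(u')|\le\frac2\delta|u-u'|\,\big(w(u,v)+w(u',v)\big)$ for all $u,u',v$.*

**Proof.** (i) Since $T(1)=1$ and $0\le T'\le(1-\delta/2)^{-1}$, replacing $f$ by $Tf$ multiplies each positive part in (6) by at most $(1-\delta/2)^{-1}$.

(ii) By symmetry take $s=1$, and use $T'(u)\ge1\wedge\big||u|-1\big|$. For $|z|\le1$,
$$1-T(z)\ge\int_z^1(1-|u|)\,du\ge(1-z)^2/4 .$$
For $1<z\le K$, we have $T(z)-1\ge(z-1)^2/(2K)$. For $-K\le z<-1$, this gives $1-T(z)\ge2+(|z|-1)^2/(2K)$, while $(1-z)^2\le8+2(|z|-1)^2$.

(iii) Choose $s=\pm1$ with $sv\ge0$. Then $|v+s|\ge1$, so $w(z,v)\ge1\wedge|z-s|$ for all $z$. Also $T'(z)\le\frac2\delta(1\wedge|z-s|)$. On the interval between $u$ and $u'$, the function $|z-s|$ is largest at an endpoint, and the claim follows. □

By (iii), and because $w$ is 1-Lipschitz in its first argument, both families satisfy
$$\varphi_{\alpha^*}=0,\qquad|\varphi_\alpha-\varphi_{\alpha'}|\le|f_\alpha-f_{\alpha'}|\,(w_\alpha+w_{\alpha'}).\tag{13}$$
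For either family, define
$$\mathcal A(M,r)=\{\alpha\in\mathcal A:M_\alpha\le M,\ D(\alpha)\le r\},\qquad\mathbf Z(M,r)=\sup_{\mathcal A(M,r)}|(P_n-P)\varphi_\alpha| .$$
We consider only non-empty sets $\mathcal A(M,r)$, and these contain $\alpha^*$. By continuity in $\alpha$, the suprema may be taken over countable subsets.

**Lemma 5.3** *Under Condition C,*
$$\mathbb E\mathbf Z(M,r)\le C\Lambda M\big(r+(\Lambda M)^{1/(1-\theta)}\big)^\theta .$$

**Proof.** Write $\|\cdot\|_{p,n}$ for the $L_p(Q_n)$ norm, and put
$$U=\max_k\|\psi_k\|_{q,n},\qquad\hat r=\sup_{\mathcal A(M,r)}D_n(\alpha).$$
For $q<\infty$, the variables $r_n|\psi_k(X_i)|^q$ lie in $[0,1]$ and have mean at most $r_n$. Hence
$$\mathbb E\exp(nr_nU^q)\le m\exp((e-1)nr_n).$$
Since $\log m\le nr_n$, Jensen's inequality gives $\mathbb EU^q\le e$. For $q=\infty$ we have $U\le1$. In all cases $\mathbb EU^2\le e$.

Let $\xi_1,\dots,\xi_n$ be Rademacher variables independent of the data. We show that
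$$\mathbb E_\xi\sup_{\mathcal A(M,r)}\Big|\frac1n\sum_i\xi_i\varphi_\alpha(X_i,Y_i)\Big|\le C\Lambda MU\hat r^\theta .\tag{14}$$

Suppose first that $q=2$. By (13), $\varphi_\alpha(X_i,Y_i)$ is a 2-Lipschitz function of $(f_\alpha-f_{\alpha^*})(X_i)$ that vanishes at zero. The contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) bounds the left side of (14) by
$$4M\,\mathbb E_\xi\max_k\Big|\frac1n\sum_i\xi_i\psi_k(X_i)\Big|\le4MU\sqrt{2\log(2m)/n},$$
which suffices.

Now let $q>2$. Since $w_\alpha\le1$ and $1/\theta\ge2$, we have $\|w_\alpha\|_{1/\theta,n}\le\hat r^\theta$ on $\mathcal A(M,r)$. By (13) and Hölder's inequality, on this set
$$\|\varphi_\alpha-\varphi_{\alpha'}\|_{L_2(P_n)}\le2\hat r^\theta\|f_\alpha-f_{\alpha'}\|_{q,n}.\tag{15}$$

We cover the $\ell_1$ ball by Maurey's method (Pisier (1981)). Let $\bar q=q\wedge\log n\ge2$, so that $\|\cdot\|_{\bar q,n}\le\|\cdot\|_{q,n}\le e\|\cdot\|_{\bar q,n}$. Given $h$ with $I(h)\le M$, let $G_1,\dots,G_\nu$ be independent random functions, equal to $M\,\mathrm{sign}(h_k)\psi_k$ with probability $|h_k|/M$ and to zero with the remaining probability. Their mean is $f_h$. Symmetrization, Khintchine's inequality and Jensen's inequality, applied at each $X_i$, give
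$$\mathbb E_G\Big\|\frac1\nu\sum_lG_l-f_h\Big\|_{\bar q,n}^{\bar q}\le\big(2\sqrt{\bar q/\nu}\big)^{\bar q}\,\mathbb E_G\|G_1\|_{\bar q,n}^{\bar q}\le\big(2MU\sqrt{\bar q/\nu}\big)^{\bar q}.$$
There are at most $(2m+1)^\nu$ possible averages. So that many $\|\cdot\|_{q,n}$-balls of radius $2eMU\sqrt{\bar q/\nu}$ cover $\{f_h:I(h)\le M\}$.

Take $\nu=4^j$ for $0\le j\le j_0=\lceil\log_4n\rceil$, and put $A=8e\sqrt{\bar q}\,MU\hat r^\theta$. By (15), there are maps $\pi_j$ from $\mathcal A(M,r)$ to itself, each with at most $(2m+1)^{4^j}$ values, such that
$$\|\varphi_\alpha-\varphi_{\pi_j\alpha}\|_{L_2(P_n)}\le A2^{-j}.$$
This bound also holds for $j=-1$ with $\pi_{-1}\alpha=\alpha^*$.

At level $j$ there are at most $(2m+1)^{2\cdot4^j}$ increments $\varphi_{\pi_j\alpha}-\varphi_{\pi_{j-1}\alpha}$, each of norm at most $3A2^{-j}$. By the sub-Gaussian maximal inequality, each level contributes at most $CA\sqrt{r_n}$ to the left side of (14). The remainder $\varphi_\alpha-\varphi_{\pi_{j_0}\alpha}$ contributes at most $A/\sqrt n$. Summing over the levels proves (14).

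By symmetrization, (14), the Cauchy–Schwarz inequality and $2\theta\le1$,
$$\mathbb E\mathbf Z(M,r)\le C\Lambda M(\mathbb E\hat r)^\theta .\tag{16}$$
Finally,
$$D_n(\alpha)=D(\alpha)+(P_n-P)\varphi^{(2)}_\alpha+D_n(\alpha^*)-D(\alpha^*).$$
Applying (16) to the second family gives $\mathbb E\hat r\le r+C\Lambda M(\mathbb E\hat r)^\theta$. Hence $\mathbb E\hat r\le2r+(2C\Lambda M)^{1/(1-\theta)}$. Substituting this in (16) completes the proof. □

We use the following form of Talagrand's inequality, due to Massart (2000).

**Theorem 5.1** *Let $\mathbf Z=\sup_\varphi|(P_n-P)\varphi|$, taken over a countable class of functions with $|\varphi|\le B$ and $\mathrm{Var}(\varphi)\le v^2$. For every $z>0$,*
$$\mathbb P\big(\mathbf Z\ge2\mathbb E\mathbf Z+v\sqrt{8z/n}+69Bz/(2n)\big)\le e^{-z}.$$

**Lemma 5.4** *Under Condition C, there are universal constants $C_1$ and $c_0$ such that $\mathbb P(\Omega^*)\ge1-c_0/(m\vee n)$.*

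**Proof.** By (13), $|\varphi_\alpha|\le2|f_\alpha-f_{\alpha^*}|w_\alpha$. On $\mathcal A(M,r)$ we may therefore take $v=2Mr^\theta$, by Hölder's inequality, and $B=2Mr_n^{-1/q}$. For $r\ge r_n$,
$$Br_n=2Mr_n^{1/2+\theta}\le2\Lambda Mr^\theta .$$
Apply Theorem 5.1 with $z=2nr_n$, together with Lemma 5.3. Outside an event of probability $(m\vee n)^{-2}$,
$$\mathbf Z(M,r)\le C\Lambda M\big(r+(\Lambda M)^{1/(1-\theta)}\big)^\theta .\tag{17}$$
Take a union bound over both families and all pairs $M=2^i/n\le2n^2$, $r=2^jr_n\le2$, with integers $i,j\ge0$. There are at most $C\log^2n$ such pairs.

If $M_\alpha\le n^2$, apply (17) at the smallest grid values with $M\ge M_\alpha$ and $r\ge D(\alpha)$. Then $r\le2(D(\alpha)+r_n)$, and either $M\le2M_\alpha$ or $M=1/n$. In the latter case the right side of (17) is at most $C\Lambda/n$. In both cases (7) follows.

If $M_\alpha>n^2$, then (7) holds deterministically for $C_1\ge8$. Indeed, its left side is at most $8K\le8n$, while $\Lambda M_\alpha\bar D(\alpha)^\theta\ge n^2r_n\ge n$.

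Lastly, $w_{\alpha^*}^2$ lies in $[0,1]$ and has variance at most $D(\alpha^*)$. By Bernstein's inequality,
$$|D_n(\alpha^*)-D(\alpha^*)|\le2\sqrt{D(\alpha^*)r_n}+2r_n$$
outside an event of probability $2(m\vee n)^{-2}$. This implies (8). □

Lemmas 5.1 and 5.4 prove (5). For the last assertion of Theorem 2.1, choose $\alpha^*_t$ with $\epsilon_n(\alpha_t^*)$ decreasing to the infimum. The events $\{\mathcal E(\hat f_n)>\epsilon_n(\alpha^*_t)\}$ increase to the event in question, and each has probability at most $c_0/(m\vee n)$. □

## 6 Proofs of the lower bounds

**Proof of Theorem 2.2.** We use Assouad's argument. Let $k$ be the largest power of 2 not exceeding $np^{2\kappa-1}$. Take $\mathcal X=\{0,1,\dots,k\}$, with mass $1-p$ at 0 and mass $p/k$ at each other point.

Let $\psi_0=1_{\{0\}}$. Let $\psi_1,\dots,\psi_k$ vanish at 0 and, on the other points, equal $p^{-1/q}$ times the rows of a Hadamard matrix. Then $m=k+1\le n$, and Condition C holds because $p\ge r_n$. Let
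$$\mathcal F=\{f:f(0)=1,\ \|f\|_\infty\le1\}.$$
Put $\gamma=p^{\kappa-1}/2$. For $\omega\in\{\pm1\}^k$, set $\eta(0)=1$ and $\eta(i)=(1+\gamma\omega_i)/2$.

For $f\in\mathcal F$, the distance $u=\|Tf-f^*\|_1$ is at most $2p$. So $\mathcal E(Tf)=\gamma u\ge(u/2)^\kappa$, which is Condition A.

If $f_h$ is the difference of two members of $\mathcal F$, then $\|f_h\|_2=p^\theta(\sum_lh_l^2)^{1/2}$ and $\|f_h\|_2\le2\sqrt p$. Hence
$$I(h)\le\sqrt k\,p^{-\theta}\|f_h\|_2\le2\sqrt k\,p^{1/2-b}\|f_h\|_2^{2\beta}\le\sqrt N\,\|f_h\|_2^{2\beta},$$
which implies Condition B.

Two laws that differ in one coordinate of $\omega$ have Hellinger affinity at least $1-p\gamma^2/k$. Since $np\gamma^2/k\le1/2$, their $n$-fold products have affinity at least $1/2$. The two error probabilities of any test between them sum to at least half the squared affinity, hence to at least $1/8$.

For uniformly random $\omega$, each point $i\ge1$ is therefore misclassified with probability at least $1/16$. Each such error costs $\gamma p/k$. The expected excess prediction error is at least $\gamma p/16=p^\kappa/32$. □

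**Proof of Theorem 2.3.** Let $k=128\sqrt n$. Take disjoint sets $\mathcal X_1$ and $\mathcal X_2$ with $k$ and $n/2$ points, each set carrying mass $1/2$ uniformly. Use the Walsh functions of each set, extended by zero, and let $\mathcal F=\{f:\|f\|_\infty\le1\}$. Fix $x_0\in\mathcal X_1$. Let $f^*=-1$ on $\mathcal X_1\setminus\{x_0\}$ and $f^*=+1$ elsewhere, and let $\mathbb E(Y\mid X)=f^*(X)/2$.

The conditions hold with $\sigma=2$ and $N(\alpha^*)=2(k+1)$, and $\zeta_n(N(\alpha^*))\to0$. Corollary 2.1 gives the assertion about $\hat f_n$.

On $\mathcal F$ we have
$$R_n(f)=1-\sum_xa_xf^*(x)f(x),\qquad a_x=\frac1n\sum_i1\{X_i=x\}Y_if^*(x).$$
So (1) splits into separate problems on $\mathcal X_1$ and $\mathcal X_2$. On $\mathcal X_l$, the $\ell_1$ norm $W(f)$ of the coefficients satisfies
$$\|f\|_\infty\le W(f)\le|\mathcal X_l|^{1/2}\|f\|_\infty .$$

Let $B$ be the set of points of $\mathcal X_2$ that are observed exactly once, with label $-1$. Then $\mathbb E|B|\ge n/(8e)$, and $\mathbb Ea_x=1/(4k)$ on $\mathcal X_1$. By the bounded differences inequality and Bernstein's inequality, with probability tending to one,
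$$|B|\ge n/32,\qquad \frac1{8k}\le a_x\le\frac1{2k}\quad\text{for all }x\in\mathcal X_1 .$$
We work on this event, and let $f$ solve (1).

*Case $\lambda\le2/k$.* Let $B'=\{x\in B:f(x)\ge0\}$. Resetting $f$ to $-1$ on $B'$ lowers $R_n$ by at least $|B'|/n$. It raises the penalty by at most $\lambda\sqrt n\le1/64$. Hence $|B'|\le n/64$. At least $n/64$ points of $\mathcal X_2$ are thus misclassified, and the excess prediction error is at least $1/128$.

*Case $\lambda>2/k$.* Restrict $f$ to $\mathcal X_1$, and suppose it classifies all these points correctly. Write $W=W(f)>0$, and let $\bar f$ be the mean of $f$ on $\mathcal X_1$. Since $f(x_0)\ge0$,
$$W\ge|\bar f|+f(x_0)-\bar f\ge-2\bar f .$$
Compare $f$ with the constant $-s$, where $s=1\wedge W$. The function $g=f+s$ satisfies $0\le g\le2s$. The objective at $f$ minus the objective at $-s$ is
$$\sum_{x\ne x_0}a_xg(x)-a_{x_0}g(x_0)+\lambda(W-s).\tag{18}$$
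If $W\ge3/2$, then (18) is at least $-1/k+\lambda/2>0$. If $W<3/2$, then the mean of $g$ is at least $s-W/2\ge s/4$, so (18) is at least
$$s\Big(\frac{k/4-2}{8k}-\frac1k\Big)>0 .$$
Both cases contradict optimality. Some point of $\mathcal X_1$ is therefore misclassified, at a cost of $1/(4k)=1/(512\sqrt n)$. □

**Proof of Proposition 2.1.** We follow the average correlation method of Feldman et al. (2017). For a subspace $V\subset\mathbf F_2^{6j}$ with $N$ elements, let $P_V$ be the law with $f^*=2\cdot1_{V^\perp}-1$. The Walsh coefficients of this $f^*$ are supported on $V$. Let $P_0$ be the law with $f^*\equiv-1$, and put $\ell_V=dP_V/dP_0-1$. A direct computation gives
$$P_0(\ell_V\ell_{V'})=\tfrac43Q(V^\perp\cap V'^\perp)=\tfrac43|V\cap V'|/N^2 .$$

A uniformly random $V'$ contains $j$ given linearly independent vectors with probability at most $(N/2^{6j})^j=N^{-2j}$. A union bound over $j$-tuples in $V$ shows that $\dim(V\cap V')\ge j$ has probability at most $N^{-j}$.

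Say that a query $\varphi$ *detects* $V$ if $\pi_0=P_0\varphi$ is not an admissible answer under $P_V$. In that case, with $\pi=P_V\varphi$,
$$0<\mathrm{Var}_{P_0}(\varphi)\le\pi_0(1-\pi_0)\le\pi(1-\pi)+|\pi-\pi_0|\le2n(\pi-\pi_0)^2 .$$
Consider the detected subspaces for which $\pi-\pi_0$ has a given sign, and suppose they form a fraction $\rho>0$ of all subspaces. Average the identity $\pi-\pi_0=P_0[(\varphi-\pi_0)\ell_V]$ over them, and apply the Cauchy–Schwarz inequality. We obtain
$$\frac{2^j}{N^2}=\frac1{2n}\le\frac4{3N^2}\Big(2^{j-1}+\frac{N^{1-j}}\rho\Big).$$
Hence $\rho\le N^{1-j}$, and each query detects at most a fraction $2N^{1-j}$ of the subspaces.

Fix the algorithm's internal randomness, and answer each query by $P_0\varphi$ whenever that is admissible. For at least three quarters of the subspaces, this is admissible throughout, so they all lead to the same output.

Distinct sets $V^\perp$ differ on a set of measure at least $1/N$. A fixed output therefore has excess prediction error below $1/(4N)$ for at most one $V$. So the algorithm fails for at least half of the subspaces. Averaging over its randomness gives the result. □
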